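\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the convergence of fast greedy block Kaczmarz methods:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short convergence proof is given for the fast greedy block Kaczmarz method of
Xiao, Yin and Zheng. The error estimate in their theorem is shown to be false as
stated. The estimate proved here holds at every step, and it implies theirs at
every step where their argument is valid, with the loss factor $\eta^{2/p}$
removed. It also implies theirs whenever the rows outside the previous block
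carry at least a fraction $\eta^{2/p}$ of the total row weight. Exact examples
show that this fraction cannot be lowered.

\medskip
\noindent\textbf{Keywords.} Linear systems, Block Kaczmarz method, Greedy
selection, Convergence rate, Counterexample.
\end{abstract}

\section{Introduction}\label{sec1}
Consider a consistent system
\begin{equation}\label{eqsystem}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
whose rows $A^{(i)}$, $i\in[m]=\{1,\dots,m\}$, are nonzero, and let
$x_*=A^\dagger b$ be its least-norm solution. We write $v^{(i)}$ for the $i$-th
entry of a vector $v$, $A_\tau$ for the submatrix with rows in
$\tau\subseteq[m]$, $\mathcal{R}(\cdot)$ for the column space, and
$\sigma_{\max}$, $\sigma_{\min}$ for the largest and the smallest nonzero
singular value.

The Kaczmarz method \cite{K} solves \eqref{eqsystem} by projecting onto one
equation at a time. Strohmer and Vershynin \cite{SV} showed that a random choice
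of the equation gives the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$ for the
expected squared error. Bai and Wu \cite{BW} restricted the choice to equations
with large residuals. Su, Han, Zeng and Xie \cite{SHZX} obtained a deterministic
bound for a refinement of that rule, in which only the rows with nonzero residual
are counted in $\|A\|_F^2$.

Block methods treat a set $\tau_k$ of equations together. Niu and Zheng
\cite{NZ} combined a greedy choice of $\tau_k$ with the exact projection
\begin{equation}\label{eqblock}
x_{k+1}=x_k+A_{\tau_k}^\dagger(b_{\tau_k}-A_{\tau_k}x_k);
\end{equation}
see also Zhang and Li \cite{ZL}. The pseudoinverse can be avoided by averaging, as
in the work of Necoara \cite{N} and of Chen and Huang \cite{CH}. Xiao, Yin and
Zheng \cite{XYZ} joined the update of \cite{CH} to a greedy rule with parameters
$\eta\in(0,1]$ and $p\in[1,+\infty)$, which gives the fast greedy block Kaczmarz
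(FGBK) method. Their main result \cite[Theorem 2.1]{XYZ} states that, for
$x_0\in\mathcal{R}(A^T)$, the iterates converge to $x_*$ and
\begin{equation}\label{eqold}
\|x_{k+1}-x_*\|_2^2\le\bigl(1-\beta_k\,\sigma_{\min}^2(A)\bigr)\|x_k-x_*\|_2^2,
\qquad k\ge0,
\end{equation}
where
\[
\beta_k=\frac{\eta^{2/p}}{w([m]\setminus\tau_{k-1})}\cdot
\frac{w(\tau_k)}{\sigma_{\max}^2(A_{\tau_k})},
\qquad w(S)=\sum_{i\in S}\|A^{(i)}\|_p^2 .
\]
We call $w(S)$ the weight of $S$ and read $\tau_{-1}$ as the empty set. All
references to \cite{XYZ} are to the arXiv version.

However, the proof of \eqref{eqold} uses the identity
$b_{\tau_{k-1}}-A_{\tau_{k-1}}x_k=0$, displayed between (2.11) and (2.12) in
\cite{XYZ}. This identity holds for the exact projection \eqref{eqblock}, but in
general not for the averaged update. In fact \eqref{eqold} itself has
counterexamples for every $\eta$ and $p$, so the theorem cannot be proved exactly
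as printed.

In this work, the convergence assertion is proved in full, together with a
corrected estimate that is at least as strong as \eqref{eqold} whenever the above
identity holds. The argument of \cite{XYZ} compares each selected residual entry
with the largest one, and then estimates the largest one by going back to the
previous step. We compare the selected entries directly with the discarded ones.
Neither the largest entry nor the previous step is then needed, and the factor
$\eta^{2/p}$ is never lost. The comparison is a weighted form of the familiar fact
that the $s$ entries of largest modulus of a vector in $\mathbb{R}^m$ carry at
least a fraction $s/m$ of its squared norm, which is standard in greedy coordinate
descent; see, e.g., \cite[Section 3.4.4]{BCS}. The idea of counting only the rows
with nonzero residual appears in \cite{SHZX}. We are not aware of an earlier
correction of \eqref{eqold}, or of an earlier estimate for this method without the
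factor $\eta^{2/p}$.

Section \ref{sec2} recalls the method, proves the corrected theorem and derives
\eqref{eqold} under explicit conditions. Section \ref{sec3} gives the
counterexamples, and Section \ref{sec4} concludes.

\section{The fast greedy block Kaczmarz method and its convergence}\label{sec2}
The method of \cite{XYZ} is restated in Algorithm \ref{algFGBK}. Its update is
undefined at a zero residual, so in that case we stop and regard the sequence as
constant from then on.

\begin{algorithm}[!htbp]
\caption{The FGBK method \cite{XYZ}}\label{algFGBK}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $\eta\in(0,1]$ and $p\in[1,+\infty)$
\For{$k=0,1,2,\dots$}
\State Form $r_k=b-Ax_k$, and stop if $r_k=0$.
\State Select the block
\[
\tau_k=\bigl\{i:\ |r_k^{(i)}|^p\ge\epsilon_k\|A^{(i)}\|_p^p\bigr\},
\qquad
\epsilon_k=\eta\max_{i\in[m]}\frac{|r_k^{(i)}|^p}{\|A^{(i)}\|_p^p}.
\]
\State Let $\xi_k\in\mathbb{R}^m$ agree with $r_k$ on $\tau_k$ and vanish elsewhere.
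\State Update
\begin{equation}\label{equpdate}
x_{k+1}=x_k+\frac{\xi_k^Tr_k}{\|A^T\xi_k\|_2^2}\,A^T\xi_k .
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal{N}_k=\{i: r_k^{(i)}\ne0\}$. If $r_k\neq0$, then
$\emptyset\ne\tau_k\subseteq\mathcal{N}_k$, because $0<\eta\le1$. Moreover,
\begin{equation}\label{eqinner}
(A^T\xi_k)^T(x_*-x_k)=\xi_k^Tr_k=\|\xi_k\|_2^2>0,
\end{equation}
so $A^T\xi_k\ne0$ and \eqref{equpdate} is well defined.

\begin{theorem}\label{thmmain}
Let $x_0\in\mathcal{R}(A^T)$, $\eta\in(0,1]$ and $p\in[1,+\infty)$. Then the
iterates of Algorithm \ref{algFGBK} converge to $x_*=A^\dagger b$, and every step
satisfies
\begin{equation}\label{eqnew}
\|x_{k+1}-x_*\|_2^2\le\bigl(1-\mu_k\,\sigma_{\min}^2(A)\bigr)\|x_k-x_*\|_2^2,
\qquad
\mu_k=\frac{1}{w(\mathcal{N}_k)}\cdot\frac{w(\tau_k)}{\sigma_{\max}^2(A_{\tau_k})}.
\end{equation}
\end{theorem}

\begin{proof}
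The ratio $|r_k^{(i)}|^2/\|A^{(i)}\|_p^2$ is at least $t=\epsilon_k^{2/p}>0$ on
$\tau_k$ and less than $t$ elsewhere. Hence
\begin{equation}\label{eqshare}
\frac{\|r_k\|_2^2}{\|\xi_k\|_2^2}
=1+\frac{\sum_{i\in\mathcal{N}_k\setminus\tau_k}|r_k^{(i)}|^2}
        {\sum_{i\in\tau_k}|r_k^{(i)}|^2}
\le1+\frac{t\,w(\mathcal{N}_k\setminus\tau_k)}{t\,w(\tau_k)}
=\frac{w(\mathcal{N}_k)}{w(\tau_k)}.
\end{equation}
Expand $\|x_{k+1}-x_*\|_2^2$ by \eqref{equpdate} and \eqref{eqinner}. Since
$\xi_k$ is supported on $\tau_k$, and by \eqref{eqshare},
\begin{equation}\label{eqdrop}
\|x_k-x_*\|_2^2-\|x_{k+1}-x_*\|_2^2
=\frac{\|\xi_k\|_2^4}{\|A^T\xi_k\|_2^2}
\ge\frac{\|\xi_k\|_2^2}{\sigma_{\max}^2(A_{\tau_k})}
\ge\mu_k\|r_k\|_2^2 .
\end{equation}
As $x_*$, $x_0$ and all increments lie in $\mathcal{R}(A^T)$, we have
$\|r_k\|_2\ge\sigma_{\min}(A)\|x_k-x_*\|_2$. This gives \eqref{eqnew}, and shows
that the method can stop only at $x_*$. Finally, $\mu_k$ is positive and is
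determined by two subsets of $[m]$, so it is bounded away from zero and
$x_k\to x_*$.
\end{proof}

The equality and the first inequality in \eqref{eqdrop}, and the lower bound on
$\|r_k\|_2$, are standard steps that also occur in \cite{XYZ}. The single line
\eqref{eqshare} replaces the rest of that proof. The original estimate is now
recovered by comparing constants.

\begin{corollary}\label{corold}
In the setting of Theorem \ref{thmmain}, the estimate \eqref{eqold} holds at
every step $k$ for which
\begin{equation}\label{eqcond}
\eta^{2/p}\,w(\mathcal{N}_k)\le w([m]\setminus\tau_{k-1}).
\end{equation}
In particular:
\begin{enumerate}
\item[\rm(a)] if $k=0$ or $b_{\tau_{k-1}}-A_{\tau_{k-1}}x_k=0$, it holds even with
$\eta^{2/p}$ replaced by $1$;
\item[\rm(b)] it holds if $\rho_k:=w([m]\setminus\tau_{k-1})/w([m])\ge\eta^{2/p}$.
\end{enumerate}
With $[m]$ in place of $[m]\setminus\tau_{k-1}$ it holds at every step, again even
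with $\eta^{2/p}$ replaced by $1$.
\end{corollary}

\begin{proof}
Condition \eqref{eqcond} says that $\beta_k\le\mu_k$. In case (a) we have
$\mathcal{N}_k\subseteq[m]\setminus\tau_{k-1}$, so $\eta^{-2/p}\beta_k\le\mu_k$.
The other assertions follow from $w(\mathcal{N}_k)\le w([m])$.
\end{proof}

Note that (a) covers all steps at which the argument of \cite{XYZ} is valid,
while (b) needs no vanishing of the residual. For $\eta=0.05$, the value used most
often in the experiments of \cite{XYZ}, case (b) applies if the previous block has
at most $99.75\%$, $95\%$ or $86\%$ of the total weight, for $p=1,2,3$
respectively. For $p=2$ we have
$\sigma_{\max}^2(A_{\tau_k})\le\|A_{\tau_k}\|_F^2=w(\tau_k)$, so the factor in
\eqref{eqnew} is at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$, however small $\eta$
is.

Note also that \eqref{eqold} becomes true at every step if the update
\eqref{equpdate} is replaced by \eqref{eqblock}. Indeed, \eqref{eqblock} is the
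point of $x_k+\mathcal{R}(A_{\tau_k}^T)$ nearest to $x_*$, and this affine space
contains the point \eqref{equpdate}. Thus \eqref{eqnew} persists, and case (a)
now always applies.

\section{Numerical examples}\label{sec3}
In this section, two examples computed in exact arithmetic show that the
correction is necessary. In both, $x_0=0$, the matrix is nonsingular and the
failure occurs at $k=1$, so the conventions for $\sigma_{\min}$ and $\tau_{-1}$
play no role. The matrices are diagonal. Hence $\|A^{(i)}\|_p$ does not depend on
$p$, and
\[
\tau_k=\bigl\{i:\ |x_*^{(i)}-x_k^{(i)}|\ge\eta^{1/p}\|x_*-x_k\|_\infty\bigr\}.
\]

In the first example, let $\eta=1$, let $p$ be arbitrary, and take
\[
A=\operatorname{diag}(1,2,1),\qquad b=(1,2,0)^T,\qquad x_*=(1,1,0)^T .
\]
Then $\tau_0=\{1,2\}$, $\xi_0=b$ and $x_1=\frac5{17}(1,4,0)^T$, so that
\[
x_*-x_1=\tfrac1{17}(12,-3,0)^T,\qquad r_1=\tfrac1{17}(12,-6,0)^T .
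\]
The residual $r_1$ vanishes nowhere on $\tau_0$. Next, $\tau_1=\{1\}$ and
$\beta_1=\sigma_{\min}(A)=1$, so \eqref{eqold} asserts that $x_2=x_*$. But
$x_*-x_2=\frac1{17}(0,-3,0)^T\neq0$.

In the second example, the parameters are arbitrary and the condition number is
close to one. It shows that the threshold in Corollary \ref{corold}(b) is exact.
The value $\rho_k=0$ is left out because $\beta_k$ is then undefined.

\begin{proposition}\label{propsharp}
Let $\eta\in(0,1]$, $p\in[1,+\infty)$ and $0<\rho<\eta^{2/p}$. There is a
nonsingular diagonal system for which Algorithm \ref{algFGBK}, started at
$x_0=0$, has $\rho_1=\rho$, and the right-hand side of \eqref{eqold} is negative
at $k=1$.
\end{proposition}

\begin{proof}
Take a positive integer $N$ with $(2N+1)\eta^{1/p}>1$, and put
\[
s=\frac{2\rho}{1-\rho},\qquad L=\lceil sN\rceil,\qquad c=\frac{sN(N+1)}{L},
\]
\[
A=\operatorname{diag}\bigl(\sqrt N\,I_{N+1},\ \sqrt{N+1}\,I_N,\ \sqrt c\,I_L\bigr).
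\]
Let the first $2N+1$ entries of $x_*$ equal $2N+1$, let the last $L$ entries equal
$1$, and set $b=Ax_*$. Then $\tau_0=\{1,\dots,2N+1\}$, whence
\[
\rho_1=\frac{Lc}{2N(N+1)+Lc}=\frac{s}{2+s}=\rho
\]
and
\[
\frac{\xi_0^Tr_0}{\|A^T\xi_0\|_2^2}
=\frac{2N(N+1)}{(N+1)N^2+N(N+1)^2}=\frac{2}{2N+1}.
\]
The entries of $x_1$ on the three diagonal blocks are therefore $2N$, $2N+2$ and
$0$. Every entry of $x_*-x_1$ is $\pm1$, so $x_1\ne x_*$ and
$\tau_1=\mathcal{N}_1=[m]$. Since $c/N\to1$ as $N\to\infty$,
\[
\beta_1\sigma_{\min}^2(A)
=\frac{\eta^{2/p}}{\rho}\cdot\frac{\min\{N,c\}}{\max\{N+1,c\}}
\longrightarrow\frac{\eta^{2/p}}{\rho}>1 .
\]
Any sufficiently large $N$ gives the required system.
\end{proof}

Since $\rho$ may be arbitrarily small, \eqref{eqold} cannot be repaired by
multiplying $\beta_k$ by a positive constant that depends only on $\eta$ and $p$.
In the same family $\mu_1\sigma_{\min}^2(A)\to1$. Hence, for each $\eta$ and $p$,
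the coefficient $\mu_k$ in \eqref{eqnew} cannot be multiplied by any constant
greater than one.

\section{Conclusions}\label{sec4}
The convergence of the FGBK method follows from one observation: a greedy block
holds at least as large a share of the squared residual as of the row weight. The
resulting estimate is valid at every step and has no factor $\eta^{2/p}$. The
estimate stated in \cite{XYZ} is false in general. It follows from the new one
wherever its original proof is valid, and it holds for all systems and steps with
a given value of $\rho_k>0$ if and only if $\rho_k\ge\eta^{2/p}$.

\end{document}
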